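\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\e}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\let\hat\widehat
\let\tilde\widetilde

\title{\bf Compressed Regression\\ at the Uncompressed Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
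\maketitle

\begin{abstract}
\noindent
Zhou, Lafferty and Wasserman proved that the lasso still finds the $s$
relevant variables among $p$ when $n$ records are replaced by $m$ Gaussian
linear combinations of them. Their theorem requires
$s^2\log(np)\lesssim m\lesssim\sqrt{n/\log n}$ and nonzero coefficients much
larger than $\sqrt{\log p/m}$, whereas the original data reveal coefficients
of order $\sqrt{\log p/n}$. We remove this loss by adding one data-dependent
row to the projection. For every incoherent fixed design, with the records in
any order, the compressed data are formed in a single pass with $O(mp)$ memory.
If the signal-to-noise ratio is polynomially bounded, then $m=O(s\log(np))$ rows
suffice for the compressed lasso to be sparsistent under the standard conditions
for the \emph{uncompressed} lasso, up to a factor arbitrarily close to one.
A projection chosen independently of the data needs $\Omega(n)$ rows for the same
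guarantee. For arbitrary orders our compression takes time exponential in $s$.
For bounded records in random order it takes polynomial time, at the price of
logarithmic factors in $m$. As a by-product, we reduce $s^2\log(np)$ to
$s\log p$ for the plain Gaussian projection and remove the upper bound on $m$.

\medskip\noindent{\bf Keywords:} sparsistency, lasso, sketching, one-pass
algorithms, exponential weights.
\end{abstract}

\section{Introduction}

Compressing a data set saves storage, but it usually costs statistical power.
This paper shows that, for variable selection with the lasso, almost none of
that cost is necessary. This is so even when each record can be read only once
and neither the data nor their Gram matrix fit in memory.

Let $X$ be an $n\times p$ design, and let $Y=X\beta^*+\e$, where $\beta^*$ has at
most $s$ nonzero entries and the noise has level $\sigma$. In the compressed
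regression of \citet{ZLW}, the analyst receives only the image of the map
\[
(X,Y)\;\mapsto\;(\Phi X,\Phi Y),
\]
where $\Phi$ is an $m\times n$ Gaussian matrix, and runs the lasso on it. Their
main theorem states that for an incoherent design the result is
\emph{sparsistent}: it has the support of $\beta^*$ with probability tending to
one. With $\rho$ the smallest nonzero $|\beta^*_i|$, the hypotheses require
\[
s^2\log(np)\;\lesssim\; m\;\lesssim\;\sqrt{n/\log n},
\qquad \rho\;\gg\;\sigma\sqrt{\log p/m}.
\]
Thus $s$ must be below $n^{1/4}$, and $\rho$ above $\sigma n^{-1/4}$. The
uncompressed lasso needs only $\rho\gtrsim\sigma\sqrt{\log p/n}$.

The loss arises because a random projection mixes the whole noise vector into
$m$ dimensions. Our remedy is to estimate that vector during the pass and to
preserve its direction exactly. If $\bar a$ is the normalized estimate and $G$ is
Gaussian, we use
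\[
\Phi=\begin{pmatrix}\bar a^T\\ G(I-\bar a\bar a^T)\end{pmatrix}.
\]
We call this an \emph{anchored projection}. The analyst still receives
$(\Phi X,\Phi Y)$ and still runs the ordinary lasso. The restriction to one pass
and $O(mp)$ memory is essential to the problem, since an unrestricted compressor
could solve the full lasso itself. Treating the incoherence parameters as
constants, our main result is as follows.

\medskip\noindent{\bf Sparsistence at full strength (Theorem~\ref{thm:main}):}
{\sl Suppose $\|\beta^*\|_\infty\le L\sigma$. For every incoherent design and
every order of the records, an anchored projection of the data can be computed
in one pass with $O(mp)$ memory, such that the compressed lasso is sparsistent
when
\[
m\gtrsim s\log(npL)\qquad\text{and}\qquad\rho\gtrsim\sigma\sqrt{\log p/n}.
\]}

The number of rows is optimal up to the logarithm, because a unique lasso
solution cannot have more nonzero entries than there are rows. The compression
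in this theorem takes time $(npL)^{O(s)}$. Our second result gives a case in
which this can be avoided.

\medskip\noindent{\bf Polynomial time (Theorem~\ref{thm:poly} and
Proposition~\ref{prop:random}):}
{\sl If the entries of $X$ are bounded and the records arrive in random order,
the same signal strength is attained in polynomial time when $m\gg s\log^4(np)$,
with no bound on $\|\beta^*\|_\infty$.}

\medskip
Our third result determines what can be done without the anchor.

\medskip\noindent{\bf Oblivious compression (Theorem~\ref{thm:gauss} and
Proposition~\ref{prop:lower}):}
{\sl Let $m\le n$. The plain Gaussian projection is sparsistent when
$m\gtrsim s\log p$ and $\rho\gtrsim\sigma\sqrt{\log p/m}$. No projection
independent of the data, with any estimator, improves this order of $\rho$ on all
incoherent designs.}

\medskip
Section~\ref{sec:background} discusses earlier work. Section~\ref{sec:sparse}
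states the main theorem and reduces it to the construction of an anchor, which
is carried out in Section~\ref{sec:anchor}. Section~\ref{sec:lower} gives the lower
bounds. Section~\ref{sec:proofs} contains the deferred proofs, and
Section~\ref{sec:discuss} describes what remains open.

\section{Background and Related Work}\label{sec:background}

\subsection{Sparse Regression}

Support recovery by the lasso under an irrepresentable condition was established
by \citet{MB}, \citet{ZY} and \citet{W}. Our benchmark is Wainwright's sufficient
condition for fixed designs, and we use his primal--dual witness method. He also
obtained the sample size $s\log p$ for Gaussian designs with independent noise.
Theorem~\ref{thm:gauss} is the counterpart for compressed noise, and we regard it
as a modest extension of his result.

\subsection{Sketching}

\citet{PW15} reduced the sketch size for the lasso to order $s\log p$. As they
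point out, their guarantee concerns the objective value and not the support. The
bounds of \citet{Mai} and \citet{SCK} also concern the objective value.

\citet{PW16} showed that estimators based on a standard sketch have the
squared error of $m$ observations. Section~\ref{sec:lower} adapts their argument
to support recovery. Their Hessian sketch, also called the partial sketch
\citep{AAR}, keeps $X^TY$ exactly, which resembles anchoring at $Y$. By itself it
still needs $m$ of order $n$ to reach the accuracy of the full data. Their
iterative Hessian sketch reaches that accuracy by repeatedly recentering at the
current residual, and reads the data once per iteration; see also \citet{YL}.
This is the closest precedent for our use of a residual. The bias of relative
order $s/m$ that appears in our analysis is an instance of inversion bias
\citep{DLDM}.

\subsection{Online Learning}

\citet{ANW} and \citet{SWL} attain the estimation rate of the lasso, or nearly so,
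in one pass with $O(p)$ memory. The latter also control the support. They assume
that all records have the same expected loss, so that each stretch of the stream
is informative about $\beta^*$. \citet{SZZ} study online support recovery with
dependent random covariates. In the setting of \citet{ZLW} the design is
deterministic, and only the complete matrix is incoherent. Half of the stream may
fail even to identify $\beta^*$. We know of no earlier one-pass method for this
setting that attains the uncompressed signal strength with memory nearly linear
in $sp$.

Our construction borrows several ideas. Exponential weights predict well for
sparse models under arbitrary designs \citep{G}, but computing the weights
requires the past data or their Gram matrix. We compute them from a sketch.
Sketches of the quadratic term have been used in online learning by \citet{Luo},
with guarantees that depend on the spectrum of the data. Sampling from a tempered
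posterior is analyzed in the manner of \citet{Z}. Lemma~\ref{lem:seq} is a version
of the stopped martingale argument of \citet{Li}. The balancing step is a betting
scheme of the kind used by \citet{VTS} and \citet{OP}.

\section{Anchored Regression is Sparsistent}\label{sec:sparse}

The design $X$ is deterministic, with $p\ge2$, rows $x_t^T$, and columns of
Euclidean norm $\sqrt n$. Put $\Sigma=X^TX/n$. The noise variables are independent
and satisfy $\E e^{u\e_t}\le e^{\sigma^2u^2/2}$ for all real $u$. Let
$S=\supp(\beta^*)$, with $1\le|S|\le s\le p$, and $\rho=\min_{i\in S}|\beta_i^*|$.
We write $\|\cdot\|$ for the Euclidean or spectral norm. For a matrix,
$\|\cdot\|_\infty$ is the largest absolute row sum. The letters $C,c$ denote
positive absolute constants that may change from one occurrence to the next.

\begin{definition}[Incoherence]
The design is $(\eta,K)$-\emph{incoherent}, where $0<\eta\le1$, if
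$\Sigma_{SS}$ is invertible and
\[
\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le1-\eta,\qquad
\|\Sigma_{SS}^{-1}\|_\infty\le K.
\]
\end{definition}

Note that $K\ge\|\Sigma_{SS}^{-1}\|\ge1$. \citet{ZLW} assume
$\|\Sigma_{S^cS}\|_\infty+\|\Sigma_{SS}-I\|_\infty\le1-\eta$, and show that this
implies the condition above with $K=1/\eta$.

\begin{definition}[Anchored projection]
For $a\in\R^n$ let $\bar a=a/\|a\|$, with $\bar a=0$ if $a=0$, and let
$\Pi=I-\bar a\bar a^T$. Let $G$ be an $m\times n$ matrix with independent
$N(0,1/m)$ entries, independent of $(a,\e)$. The projection anchored at $a$ is the
$(m+1)\times n$ matrix $\Phi_a$ with first row $\bar a^T$ and remaining rows $G\Pi$.
\end{definition}

The compressed lasso is
\begin{equation}\label{eq:lasso}
\min_{\beta\in\R^p}\ \frac1{2n}\|\Phi_aY-\Phi_aX\beta\|^2+\lambda\|\beta\|_1 .
\end{equation}
For $a=0$ this is exactly the program of \citet{ZLW}, who use variance $1/n$ and
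the factor $1/2m$. We say that it \emph{succeeds} if it has a unique solution
$\tilde\beta$ and $\sgn(\tilde\beta)=\sgn(\beta^*)$.

Fix $\delta\in(0,1/2)$ and $\gamma\in(0,1]$, and put
\[
\ell=\log(2p/\delta),\qquad\nu=\sigma\sqrt{2\ell/n}.
\]
The usual witness argument shows that the uncompressed lasso succeeds with
probability $1-\delta$ if $\eta\lambda>\nu$ and $\rho>K\lambda+\sqrt K\nu$; see
\eqref{eq:full} below. We ask only for an extra factor $1+\gamma$:
\begin{equation}\label{eq:cond}
\eta\lambda\ge(1+\gamma)\nu,\qquad
\rho\ge(1+\gamma)\bigl(K\lambda+\sqrt K\,\nu\bigr).
\end{equation}
These conditions do not involve $m$.

\begin{theorem}\label{thm:main}
There is a randomized procedure that, given $n,m,s,\sigma,\delta$ and $L\ge1$,
reads the records $(x_t,Y_t)$ once in the order presented and outputs
$(\Phi_aX,\Phi_aY)$ for a vector $a$ of its own construction, with the following
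property. Suppose that $X$ is $(\eta,K)$-incoherent, that
$\|\beta^*\|_\infty\le L\sigma$, and that
\begin{equation}\label{eq:m}
m\;\ge\;\frac{Cs}{\gamma^2}\left(\frac{K}{\eta^2}\log\frac{2p}{\delta}
+\log\frac{npL}{\delta}\right).
\end{equation}
Then the procedure stores $O(mp)$ real numbers, and for each $\lambda$ satisfying
\eqref{eq:cond} the compressed lasso succeeds with probability at least $1-C\delta$.
\end{theorem}

The inputs $s$, $\sigma$ and $L$ are upper bounds. The procedure does not use
$\lambda$, $\eta$ or $K$. The same analysis applies to the original projection.

\begin{theorem}\label{thm:gauss}
Let $a=0$, let $X$ be $(\eta,K)$-incoherent, and assume \eqref{eq:cond}. If
\[
m\ge\frac{C}{\gamma^2\eta^2}\left(Ks+\frac{\sigma^2}{\lambda^2}\right)\ell,
\]
then the compressed lasso succeeds with probability at least $1-C\delta-e^{-n}$.
\end{theorem}

\begin{remark}
For fixed $\eta$ and $\sigma$, and $s\le p/2$, Theorem~\ref{thm:gauss} contains the
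sparsistency theorem of \citet{ZLW}. Their hypotheses give
$m\lambda^2/\log p\to\infty$, $\lambda\to0$, $\rho/\lambda\to\infty$ and
$s^2\log p\le m\le n$. Hence $m/(s\log p)\ge\sqrt{m/\log p}\to\infty$, and our
conditions eventually hold with $\gamma=1$ and $\delta\to0$ sufficiently slowly.
\end{remark}

\subsection{Outline of Proof for Theorem~\ref{thm:main}}

We do not show that the compressed design is incoherent. We compare the compressed
and uncompressed optimality conditions for the one sign pattern that matters. Their
difference consists of a fluctuation and a bias. The fluctuation is proportional to
the distance from the lasso residual to the line through $a$, so it is small when
$a$ is close to $\e$. The bias is small when $a$ is nearly orthogonal to every
column of $X$. The following definition records both requirements.

\begin{definition}[Level of an anchor]
The vector $a$ has \emph{level} $D$ if
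\begin{equation}\label{eq:level}
\|a-\e\|^2\le\sigma^2D,\qquad
s\|X^Ta\|_\infty\le\sqrt{nD\ell}\,\min\{\sigma\sqrt D,\|a\|\}.
\end{equation}
\end{definition}

The proof has three steps.
\begin{enumerate}
\item An anchor of level $D$ gives success with $m$ of order $s\log p+D$
(Proposition~\ref{prop:reduce}).
\item An online estimate of $X\beta^*$ with total squared error $\sigma^2F$ can be
converted, in the same pass, into an anchor of level $CF$ (Lemma~\ref{lem:balance}).
\item For any design, such an estimate with $F=O(s\log(npL/\delta))$ can be computed
with $O(Fp)$ memory (Theorem~\ref{thm:fit}).
\end{enumerate}

\subsection{Concentration Under Anchored Projection}

Write
\[
E=\Phi_a^T\Phi_a-I=\Pi(G^TG-I)\Pi,
\]
and let $P_{\cV}$ denote the orthogonal projection on a subspace $\cV$. The residual
of the compressed problem depends on $G$. The next lemma shows that $G^TG$ acts on
such a residual essentially as a scalar.

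\begin{lemma}\label{lem:gauss}
Fix $y,w\in\R^n$ and subspaces $\cH\subseteq\cV\subseteq\R^n$ with $\dim\cH\le2$ and
$\dim\cV=k$. If $m\ge C(k+\ell)$, then with probability at least $1-Ce^{-\ell}$:
\begin{enumerate}
\item[(a)] $|x^T(G^TG-I)x'|\le\frac12\|x\|\|x'\|$ for all $x,x'\in\spn(y,\cV)$;
\item[(b)] every $\tilde y\in y+\cV$ with $P_{\cV}G^TG\tilde y\in\cH$ satisfies
\[
\left|w^TG^TG\tilde y-(1-k/m)\,w^T\tilde y\right|
\le C\sqrt{\ell/m}\,\|w\|\|\tilde y\|.
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:perturb}
Fix $a,r\in\R^n$, a subspace $\cU$ of dimension at most $s$, and
$w\in\cU\cup\cU^\perp$. If $m\ge C(s+\ell)$, then with probability at least
$1-Ce^{-\ell}$ the map $\Phi_a$ is injective on $\cU$, the equation
$z=P_{\cU}E(r-z)$ has a unique solution, and this solution satisfies
\begin{equation}\label{eq:perturb}
|w^TE(r-z)|\le C\sqrt{\frac\ell m}\,\|w\|\,\|\Pi r\|
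+\frac{4s}{m}\Bigl(|w^Tr|+|w^T\bar a|\,\|r\|\Bigr).
\end{equation}
\end{proposition}

Both statements are proved in Section~\ref{sec:proofs}.

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:gauss}}

\begin{proposition}\label{prop:reduce}
Let $X$ be $(\eta,K)$-incoherent and assume \eqref{eq:cond}. Suppose that $a$ has
level $D$ with probability at least $1-\delta'$. If
$m\ge C\gamma^{-2}(Ks\ell/\eta^2+D)$, then the compressed lasso succeeds with
probability at least $1-C\delta-\delta'$.
\end{proposition}

\begin{proof}
Let $\bar X=X/\sqrt n$ and $\tau=\sgn(\beta^*_S)$. Let $\cU$ be the column space of
$X_S$ and $P=P_{\cU}$. Define
\[
w_j=(I-P)\bar X_j\quad(j\notin S),\qquad
w_i=\bar X_S\Sigma_{SS}^{-1}e_i\quad(i\in S).
\]
Then $w_j\in\cU^\perp$ and $\|w_j\|\le1$, while $w_i\in\cU$ and $\|w_i\|\le\sqrt K$.
Apply the sub-Gaussian tail bound to these $p$ vectors and to an orthonormal basis of
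$\cU$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:noise}
|w_j^T\e|\le\sqrt n\,\nu\|w_j\|\quad(1\le j\le p),\qquad
\|P\e\|\le\sqrt{ns}\,\nu .
\end{equation}
Condition on a pair $(a,\e)$ that satisfies \eqref{eq:level} and \eqref{eq:noise}.

\medskip\noindent{\bf The uncompressed witness.} Put
\[
\hat\beta_S=\beta_S^*+\Sigma_{SS}^{-1}\Bigl(\frac{X_S^T\e}{n}-\lambda\tau\Bigr),
\qquad
r=\frac{Y-X_S\hat\beta_S}{\sqrt n}
=\frac{(I-P)\e}{\sqrt n}+\lambda\bar X_S\Sigma_{SS}^{-1}\tau .
\]
Then $\bar X_S^Tr=\lambda\tau$. Incoherence and \eqref{eq:noise} give
\begin{equation}\label{eq:full}
|\bar X_j^Tr|\le(1-\eta)\lambda+\nu\quad(j\notin S),\qquad
|\hat\beta_i-\beta_i^*|\le K\lambda+\sqrt K\nu\quad(i\in S).
\end{equation}

\medskip\noindent{\bf The compressed witness.} With probability at least
$1-C\delta$ over $G$, Proposition~\ref{prop:perturb} holds for all of
$w_1,\dots,w_p$. Let $z$ be the solution it provides, and $\tilde r=r-z$. Define
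$\tilde\beta$ by $\tilde\beta_{S^c}=0$ and $\bar X_S(\tilde\beta_S-\hat\beta_S)=z$.
The negative gradient of the quadratic part of \eqref{eq:lasso} at $\tilde\beta$ is
\[
g=\bar X^T(I+E)\tilde r=\bar X^Tr+\bar X^T(I-P)E\tilde r .
\]
Therefore
\begin{equation}\label{eq:compare}
g_S=\lambda\tau,\qquad g_j=\bar X_j^Tr+w_j^TE\tilde r\quad(j\notin S),\qquad
\tilde\beta_i=\hat\beta_i+w_i^TE\tilde r\quad(i\in S).
\end{equation}

\medskip\noindent{\bf Bounding the difference.} Let
$\kappa=\sqrt{(Ks\ell/\eta^2+D)/m}$, so that $s/m\le\kappa\le1$. Let
$R=\|r-a/\sqrt n\|$, and note that $\|\Pi r\|\le R$. Since $\nu\le\eta\lambda$,
\begin{equation}\label{eq:R}
R\le\sigma\sqrt{D/n}+\sqrt s\,\nu+\lambda\sqrt{Ks},
\qquad\text{and so}\qquad\sqrt{\ell/m}\,R\le3\kappa\eta\lambda .
\end{equation}
Put $\mu=\|\bar X^T\bar a\|_\infty$. The second part of \eqref{eq:level}, together
with $\|r\|\le\|a\|/\sqrt n+R$, gives
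\[
\frac sm\,\mu\|r\|\le\frac{\sqrt{D\ell}}m\Bigl(\sigma\sqrt{D/n}+R\Bigr)
\le4\kappa\eta\lambda .
\]
For $j\notin S$ we have $|w_j^Tr|\le\nu$. We also have $|w_j^T\bar a|\le2\mu$,
because $w_j=\bar X_j-\bar X_S\Sigma_{SS}^{-1}\Sigma_{Sj}$. For $i\in S$ we have
$|w_i^Tr|\le K\lambda$ and $|w_i^T\bar a|\le K\mu$. Substituting in
\eqref{eq:perturb},
\[
|w_j^TE\tilde r|\le C\kappa\eta\lambda\quad(j\notin S),\qquad
|w_i^TE\tilde r|\le C\kappa K\lambda\quad(i\in S).
\]
The hypothesis on $m$ makes $C\kappa<\gamma/2$, and \eqref{eq:cond} gives
$\eta\lambda-\nu\ge\gamma\eta\lambda/2$. By \eqref{eq:full} and \eqref{eq:compare},
$|g_j|<\lambda$ for $j\notin S$ and $|\tilde\beta_i-\beta_i^*|<\rho$ for $i\in S$.
Thus $\tilde\beta$ has the correct signs and satisfies the KKT conditions.

All lasso solutions have the same fitted values, and hence the same $g$. They
therefore vanish off $S$, and injectivity of $\Phi_aX_S$ gives uniqueness.
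\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Sub-Gaussianity gives $\E e^{\e_t^2/4\sigma^2}\le\sqrt2$, so
$\|\e\|^2\le6\sigma^2n$ with probability at least $1-e^{-n}$. Repeat the preceding
proof with $a=0$ and $\kappa^2=(Ks+\sigma^2/\lambda^2)\ell/(m\eta^2)$. Now $\mu=0$
and $R\le\sqrt6\,\sigma+\lambda\sqrt{Ks}$, so the second bound in \eqref{eq:R} still
holds. Nothing else changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:fit} and Lemma~\ref{lem:balance} produce an anchor of level
$D=Cs\log(npL/\delta)$ with probability at least $1-7\delta$, using $O(Dp)$ memory.
The entry $a_t$ is available when record $t$ is read, except that the whole vector may
be replaced by zero at the end. Let $Z=[X\ Y]$. Generating one column of $G$ per
record, we accumulate the sums $GZ$, $Ga$, $a^TZ$ and $\|a\|^2$. For $a\ne0$ the rows
of $\Phi_aZ$ are
\[
a^TZ/\|a\|\qquad\text{and}\qquad GZ-(Ga)(a^TZ)/\|a\|^2,
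\]
and for $a=0$ only $GZ$ is needed. Now apply Proposition~\ref{prop:reduce}.
\end{proof}

\section{Anchors are Computable in One Pass}\label{sec:anchor}

In this section and in the proofs belonging to it, we rescale $Y$ so that
$\sigma=1$. An \emph{online fit} is a sequence $\hat Y_1,\dots,\hat Y_n$ in which
$\hat Y_t$ is computed from the first $t$ records and from auxiliary randomness
independent of $(\e,G)$. In particular $\hat Y_t$ may depend on $Y_t$. Write
$\hat\e_t=Y_t-\hat Y_t$, so that $\|\hat\e-\e\|=\|\hat Y-X\beta^*\|$.

\subsection{Balancing the Residuals}

The residuals of a good fit are close to $\e$, but their error may be aligned with a
column of $X$. We correct this by betting on the sign of the correlation with each
column. Fix $F\ge s\log(2np/\delta)$. Let $T=\sqrt{2\log(2n/\delta)}$ and
$\theta=1/(4T\sqrt n)$, and let $[u]$ denote $u$ clipped to the interval from $-T$ to
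$T$. Starting from $W^\pm_{0,j}=1/(2p)$, compute
\[
c_t=\theta\sum_{j=1}^px_{tj}\bigl(W^+_{t-1,j}-W^-_{t-1,j}\bigr),\qquad
a_t=[\hat\e_t]-[c_t],\qquad
W^\pm_{t,j}=W^\pm_{t-1,j}(1\pm\theta x_{tj}a_t).
\]
At the end, replace $a$ by $0$ if $\|a\|^2<F$. This takes $O(p)$ memory and $O(p)$
operations per record.

\begin{lemma}\label{lem:balance}
For any online fit, the following holds outside an event of probability $2\delta$:
if $\|\hat Y-X\beta^*\|^2\le F$, then $a$ has level $CF$.
\end{lemma}

\begin{proof}
Consider $a$ before the final replacement. Since $|x_{tj}|\le\sqrt n$ and
$|a_t|\le2T$, we have $|\theta x_{tj}a_t|\le1/2$, so the weights are positive. Their
total $M_t$ satisfies $M_0=1$ and
\[
M_t-M_{t-1}=c_ta_t\le[c_t]a_t
=[c_t]\e_t+[c_t]\bigl([\hat\e_t]-\e_t\bigr)-[c_t]^2 .
\]
The inequality holds because $a_t\le0$ when $c_t>T$, and $a_t\ge0$ when $c_t<-T$.

Let $V=\sum_t[c_t]^2$. As $c_t$ is determined before $\e_t$, we have
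$\E\exp(\frac12\sum_t[c_t]\e_t-V/8)\le1$. So with probability at least $1-2\delta$,
\[
\sum_t[c_t]\e_t\le V/4+2\log(1/\delta)\qquad\text{and}\qquad\max_t|\e_t|\le T.
\]
On this event $|[\hat\e_t]-\e_t|\le|\hat\e_t-\e_t|$. If the fit has error at most $F$,
it follows that $\sum_t[c_t]([\hat\e_t]-\e_t)\le V/4+F$. Summing over $t$,
\[
M_n+V/2\le1+F+2\log(1/\delta)\le4F .
\]
In particular $\|a-\e\|\le\sqrt F+\sqrt V\le4\sqrt F$. Using $\log(1+u)\ge u-u^2$ for
$|u|\le1/2$, we also get
\[
\pm\theta X_j^Ta\le\log(2pW^\pm_{n,j})+\theta^2\sum_tx_{tj}^2a_t^2
\le\log(8pF)+1/4 .
\]
Write $F=s\Lambda$. Then $\Lambda\ge\ell\ge1$ and $T\le\sqrt{2\Lambda}$, and the
right side is at most $C\ell+\log\Lambda\le C\sqrt{\ell\Lambda}$. Hence
$s\|X^Ta\|_\infty\le CF\sqrt{n\ell}$. If $\|a\|^2\ge F$, this proves \eqref{eq:level}
with $D=CF$. Otherwise $\|\e\|\le5\sqrt F$, and the zero vector has level $25F$.
\end{proof}

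\subsection{Records in Arbitrary Order}

Let $\cB$ be the set of vectors in $\R^p$ with at most $s$ nonzero entries, all lying
in $(s\sqrt n)^{-1}\mathbb Z\cap[-L,L]$. Rounding $\beta^*$ toward zero gives
$b^\circ\in\cB$ with $\|X(b^\circ-\beta^*)\|\le1$. Put
\[
J=\lceil\log_2(4n^2s^2L^2)\rceil,\qquad
Q=\log\frac{2n(J+1)|\cB|}{\delta},\qquad d=\lceil2^{14}Q\rceil .
\]
Since $|\cB|\le(3Lp^2\sqrt n)^s$, we have $Q\le Cs\log(npL/\delta)$.

Let $g_1,\dots,g_n$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. For $b\in\cB$
define
\[
u_t(b)=x_t^Tb-\hat Y_t,\qquad v_t(b)=\sum_{i\le t}u_i(b)g_i,\qquad
\mathcal L_t(b)=\sum_{i\le t}\bigl(\hat\e_i^{\,2}-2\hat\e_iu_i(b)\bigr)+\|v_t(b)\|^2 .
\]
Thus $\mathcal L_t(b)$ is the squared loss of $b$, expanded around our own past fits,
with only the quadratic term sketched. On reading record $t$, draw $b_t\in\cB$ with
probability proportional to
\begin{equation}\label{eq:gibbs}
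\exp\Bigl\{-\tfrac14\bigl(\mathcal L_{t-1}(b)+(Y_t-x_t^Tb)^2\bigr)\Bigr\},
\end{equation}
set $\hat Y_t=x_t^Tb_t$, and only then draw $g_t$.

Up to a term that does not depend on $b$, the function $\mathcal L_t$ is determined by
the sums $\sum_ig_ix_i^T$, $\sum_ig_i\hat Y_i$ and $\sum_i\hat\e_ix_i$. The draw can be
made by enumerating $\cB$ while keeping one candidate and the running total weight. So
the memory is $O(dp)$.

\begin{theorem}\label{thm:fit}
Suppose $\|\beta^*\|_\infty\le L$. For every design with columns of norm $\sqrt n$,
incoherent or not, this online fit satisfies $\|\hat Y-X\beta^*\|^2\le88Q$ with
probability at least $1-5\delta$.
\end{theorem}

Let $U_t(b)=\sum_{i\le t}u_i(b)^2$ and $\xi_t(b)=\|v_t(b)\|^2-U_t(b)$. Since
$\|g_t\|=1$,
\begin{equation}\label{eq:xi}
\mathcal L_t(b)=\sum_{i\le t}(Y_i-x_i^Tb)^2+\xi_t(b),\qquad
\xi_t(b)-\xi_{t-1}(b)=2u_t(b)\,g_t^Tv_{t-1}(b).
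\end{equation}
The fits depend on the sketch, so we need a sequential form of the
Johnson--Lindenstrauss lemma. It is proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:seq}
With probability at least $1-\delta$, $|\xi_t(b)|\le(U_t(b)+1)/16$ for all $t\le n$
and $b\in\cB$.
\end{lemma}

This accuracy still allows the weights \eqref{eq:gibbs} to differ from the exact ones
by factors exponential in $Q$, so we cannot just compare the two. We instead treat the
increments of $\xi_t(b)$ as additional noise. This noise is weak as long as $v_t(b)$ is
short, and a candidate whose $v_t(b)$ has ever been long turns out to have negligible
weight.

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Put
\[
\Delta_t(b)=x_t^T(b-\beta^*),\qquad N_t(b)=\sum_{i\le t}\Delta_i(b)^2,\qquad
F_t=\sum_{i\le t}\Delta_i(b_i)^2 .
\]
The first two quantities are deterministic, and we must bound $F_n$. Define
\[
\omega_t(b)=\exp\Bigl\{-\tfrac14\Bigl(\mathcal L_t(b)-\sum_{i\le t}\e_i^2\Bigr)\Bigr\},
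\qquad
\omega_t'(b)=\omega_{t-1}(b)\,e^{\e_t\Delta_t(b)/2-\Delta_t(b)^2/4}.
\]
Then $b_t$ is drawn in proportion to $\omega_t'$, and by \eqref{eq:xi},
$\omega_t(b)=\omega_t'(b)\exp\{-\frac12u_t(b)g_t^Tv_{t-1}(b)\}$. Let
\[
\cA_t=\{b\in\cB:\ \|v_i(b)\|^2\le d/8\text{ for all }i<t\}.
\]
These sets decrease, and $\cA_t$ is determined before record $t$ is read. They are used
only in the analysis.

\medskip\noindent{\bf A supermartingale.} We claim that
\[
\Psi_t=\mathbf 1\{b_i\in\cA_i\text{ for all }i\le t\}\;e^{F_t/16}
\sum_{b\in\cA_t}\omega_t(b)
\]
is a supermartingale, with $\Psi_0=|\cB|$. We may assume that the indicator at time
$t-1$ is one and that $\cA_t$ is nonempty. We average over $g_t$, then $b_t$, then
$\e_t$. For $b\in\cA_t$, since $u_t(b)=\Delta_t(b)-\Delta_t(b_t)$,
\[
\E_{g_t}\,\omega_t(b)\le\omega_t'(b)\exp\frac{u_t(b)^2\|v_{t-1}(b)\|^2}{8d}
\le\omega_t'(b)\exp\frac{\Delta_t(b)^2+\Delta_t(b_t)^2}{32}.
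\]
Let $\Omega=\sum_{b\in\cA_t}\omega_t'(b)$, and let $\pi$ be the distribution
$\omega_t'/\Omega$ on $\cA_t$. Each $b\in\cA_t$ is drawn with probability at most
$\pi(b)$. Applying Jensen's inequality to each of the two averages below,
\[
\E_{b_t,g_t}\Psi_t
\le e^{F_{t-1}/16}\,\Omega\;\E_\pi e^{3\Delta_t^2/32}\;\E_\pi e^{\Delta_t^2/32}
\le e^{F_{t-1}/16}\sum_{b\in\cA_t}\omega_t'(b)e^{\Delta_t(b)^2/8}.
\]
Finally, $\E_{\e_t}\,\omega_t'(b)e^{\Delta_t(b)^2/8}\le\omega_{t-1}(b)$ by
sub-Gaussianity. This proves the claim.

\medskip\noindent{\bf A good event.} Let $q_t$ be the mass that the distribution
\eqref{eq:gibbs} puts outside $\cA_t$. With probability at least $1-5\delta$, the
following hold for all $t$ and $b$:
\begin{enumerate}
\item[(i)] $\Psi_t\le e^Q$;
\item[(ii)] $|\sum_{i\le t}\e_i\Delta_i(b)|\le\sqrt{2QN_t(b)}$ and $\e_t^2\le2Q$;
\item[(iii)] $|\xi_t(b)|\le(U_t(b)+1)/16$;
\item[(iv)] if $q_t\le e^{-Q}$, then $b_t\in\cA_t$.
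\end{enumerate}
Here (i) is the maximal inequality for nonnegative supermartingales, (ii) and (iv) are
union bounds, and (iii) is Lemma~\ref{lem:seq}. We work on this event. We have
\[
-4\log\omega_t(b)=N_t(b)-2\sum_{i\le t}\e_i\Delta_i(b)+\xi_t(b).
\]
Use $U_t(b)\le2N_t(b)+2F_t$, the bound $2\sqrt{2QN}\le N/2+4Q$, and
$N_t(b^\circ)\le1\le Q$. This gives
\begin{equation}\label{eq:weights}
4\log\omega_t(b)\le-\tfrac38N_t(b)+\tfrac18F_t+5Q,\qquad
4\log\omega_t(b^\circ)\ge-\tfrac18F_t-7Q .
\end{equation}

\medskip\noindent{\bf Induction.} Suppose that $F_{t-1}\le88Q$ and that $b_i\in\cA_i$
for all $i<t$. This is trivially so for $t=1$. By (iii), for all $i<t$ and $b\in\cB$,
\[
\|v_i(b)\|^2\le\tfrac{17}8\bigl(N_{t-1}(b)+88Q\bigr)+\tfrac1{16}
\le3N_{t-1}(b)+d/16 .
\]
Hence $b^\circ\in\cA_t$, and every $b\notin\cA_t$ has $N_{t-1}(b)\ge d/48$. For such a
$b$, use \eqref{eq:weights} at time $t-1$ and
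$(Y_t-x_t^Tb^\circ)^2\le2\e_t^2+2\le6Q$ to get
\[
4\log\frac{\omega_t'(b)}{\omega_t'(b^\circ)}
\le-\frac d{128}+\frac{F_{t-1}}4+12Q+6Q\le-\frac d{128}+40Q .
\]
So $q_t\le|\cB|e^{10Q-d/512}\le e^{-Q}$, and (iv) gives $b_t\in\cA_t$. The indicator
in $\Psi_t$ is therefore one, and the sum includes $b^\circ$. By (i) and
\eqref{eq:weights},
\[
Q\ge\log\Psi_t\ge\frac{F_t}{16}-\frac{F_t}{32}-\frac{7Q}4 .
\]
That is, $F_t\le88Q$, which completes the induction.
\end{proof}

\subsection{Records in Regular or Random Order}

The enumeration of $\cB$ can be avoided when long stretches of the stream resemble the
whole design. Fix $1\le t_0\le n$, and split the records into consecutive blocks
$0,1,2,\dots$ of lengths $t_k=2^kt_0$. The last block may be incomplete. Let $X_{(k)}$,
$Y_{(k)}$ and $\e_{(k)}$ denote the parts belonging to block $k$, and put
\[
\bar s=Ks/\eta^2,\qquad\ell'=\log(2np/\delta),\qquad
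\|h\|_\Sigma^2=h^T\Sigma h,\qquad\|h\|_{(k)}^2=\|X_{(k)}h\|^2/t_k .
\]

\begin{definition}[Regular order]
The order is $t_0$-\emph{regular} if, for every complete block $k$ and all $h\in\R^p$,
\[
\Bigl|\|h\|_{(k)}^2-\|h\|_\Sigma^2\Bigr|\le\frac12\|h\|_\Sigma^2
+\frac{\|h\|_1^2}{100\bar s}.
\]
\end{definition}

\begin{theorem}\label{thm:poly}
Let $X$ be $(\eta,K)$-incoherent and in a $t_0$-regular order, and suppose that $\eta$,
$K$ and $t_0$ are also given to the procedure. Then the conclusion of
Theorem~\ref{thm:main} holds, with no bound on $\|\beta^*\|_\infty$, whenever
\[
m\ge C\gamma^{-2}\bigl(t_0+Ks\,\eta^{-4}\ell'^{\,2}\bigr).
\]
The procedure uses $O(mp)$ operations per record and solves $O(\log n)$ convex
quadratic programs in addition.
\end{theorem}

\begin{proposition}\label{prop:random}
If $|X_{tj}|\le B$ for all $t$ and $j$, then a uniformly random order is $t_0$-regular
with probability at least $1-CB\log^2(np)\sqrt{\bar s/t_0}$.
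\end{proposition}

The proofs are in Section~\ref{sec:proofs}. For fixed $B$, $K$, $\eta$ and $\gamma$, and
a random order independent of the noise, the two results give success with probability
tending to one when $m/(s\log^4(np))\to\infty$ and \eqref{eq:cond} holds with
$\delta\to0$ sufficiently slowly.

\section{Information Theoretic Limits}\label{sec:lower}

We now show that the projection must depend on the response. The argument is the Fano
method, used for sketches by \citet{PW16}.

\begin{proposition}\label{prop:lower}
Let $s<p\le n$, $N=p-s+1$ and $\e\sim N(0,\sigma^2I)$. Let $\Phi$ be any random
$m\times n$ matrix drawn independently of the data. There is a design with $\Sigma=I$
such that every estimator $\hat S=\hat S(X,\Phi,\Phi Y)$ satisfies
\[
\min_{\beta^*}\ \mathbb P\bigl(\hat S=\supp(\beta^*)\bigr)
\le\frac{m\rho^2/(2\sigma^2)+\log2}{\log N},
\]
where the minimum is over vectors with $s$ entries equal to $\rho$ and all others zero.
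If $\Phi$ may depend on $X$ but not on $Y$, the bound holds for every design with
$\Sigma=I$, with $m$ replaced by $mn/N$.
\end{proposition}

\begin{proof}
Let $\beta^0=\rho(e_1+\dots+e_{s-1})$ and $\beta^j=\beta^0+\rho e_j$ for $s\le j\le p$.
Let $P_\Phi$ be the projection on the row space of $\Phi$. Given $\Phi$, the
Kullback--Leibler divergence between the laws of $\Phi Y$ under $\beta^j$ and $\beta^0$
is $\rho^2\|P_\Phi X_j\|^2/(2\sigma^2)$. For uniform $j$, the mutual information between
$j$ and $(\Phi,\Phi Y)$ is thus at most $\rho^2A(X)/(2\sigma^2)$, where
\[
A(X)=\frac1N\sum_{j=s}^p\E\|P_\Phi X_j\|^2 .
\]
In the first case, average over a uniformly distributed orthonormal frame $X/\sqrt n$.
The mean of $A(X)$ is at most $m$, so $A(X)\le m$ for some $X$. In the second case,
$\sum_j\|P_\Phi X_j\|^2\le n\operatorname{tr}P_\Phi\le nm$. Fano's inequality gives
both claims.
\end{proof}

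These designs are $(1,1)$-incoherent. Suppose $s\le p/2$ and $p\to\infty$. Taking
$\Phi=I$ shows that $\rho\gtrsim\sigma\sqrt{\log p/n}$ is necessary even without
compression, so the signal strength in Theorem~\ref{thm:main} has the optimal order. At
that strength, a projection independent of the data needs $m\gtrsim n$. When $p$ is
comparable to $n$, so does every projection that ignores the response.

\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Part (a) is the standard bound on the singular values of a Gaussian matrix with $m$ rows
and at most $k+1$ columns \citep{V}. For (b) we may assume $y\perp\cV$, so that
$\|y\|\le\|\tilde y\|$. Let the columns of $V$ be an orthonormal basis of $\cV$, and put
\[
Z=GV,\qquad A=Z^TZ,\qquad P_Z=ZA^{-1}Z^T,\qquad\alpha=1-k/m .
\]
Write $w=w_0+Vq$ with $w_0\perp\cV$. For $\tilde y=y+Vh$ let $f=Z^TG\tilde y$. By
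hypothesis $f$ lies in the fixed space $V^T\cH$. On the event in (a),
$\|f\|\le\frac32\|\tilde y\|$ and $\|A^{-1}\|\le2$. Solving for $h$ gives
\[
h=A^{-1}(f-Z^TGy),\qquad G\tilde y=(I-P_Z)Gy+ZA^{-1}f .
\]
Consequently
\begin{align*}
w^TG^TG\tilde y-\alpha w^T\tilde y
={}&\bigl\{(Gw_0)^T(I-P_Z)Gy-\alpha w_0^Ty\bigr\}+q^T(I-\alpha A^{-1})f\\
&+(Gw_0)^TZA^{-1}f+\alpha\,q^TA^{-1}Z^TGy .
\end{align*}
The terms involving $f$ are linear in $f$. It therefore suffices to bound them for the
at most two vectors of a fixed orthonormal basis of $V^T\cH$. Each of the following
bounds fails with probability at most $Ce^{-\ell}$.

For a fixed unit vector $x\perp\cV$, the vector $Gx$ is independent of $Z$. So
$\|(I-P_Z)Gx\|^2$ has the law of $\chi^2_{m-k}/m$, and is within $C\sqrt{\ell/m}$ of
$\alpha$. By polarization, the first term is at most $C\sqrt{\ell/m}\,\|w_0\|\|y\|$ in
absolute value.

For a fixed unit vector $x\in\R^k$, the variable $\alpha x^TA^{-1}x$ has the law of
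$(m-k)/\chi^2_{m-k+1}$, and is within $C\sqrt{\ell/m}$ of $1$. By polarization, the
second term is at most $C\sqrt{\ell/m}\,\|q\|\|f\|$ in absolute value.

Given $Z$, the last two terms are centered Gaussian, with variances
$\|w_0\|^2f^TA^{-1}f/m$ and $\alpha^2\|y\|^2q^TA^{-1}q/m$. They are thus bounded by
$C\sqrt{\ell/m}\,\|w_0\|\|f\|$ and $C\sqrt{\ell/m}\,\|q\|\|y\|$. Adding the four bounds
proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:perturb}}

Let $P=P_{\cU}$, $\cV=\Pi\cU$ and $k=\dim\cV\le s$. The map $P$ is injective on $\cV$:
if $f=\Pi u$ with $u\in\cU$ and $Pf=0$, then $\|f\|^2=u^Tf=0$. Hence
\[
\cH=\{f\in\cV:\ Pf\in\spn(Pr,P\bar a)\}
\]
has dimension at most two. Apply Lemma~\ref{lem:gauss} with $y=\Pi r$, and with $\Pi w$
in place of $w$.

By part (a), $\|PEP\|\le1/2$. This gives injectivity of $\Phi_a$ on $\cU$, and existence
and uniqueness of $z$. With $\tilde r=r-z$, part (a) also gives
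\[
\|z\|^2=z^TE\tilde r\le\tfrac12\|z\|\bigl(\|\Pi r\|+\|z\|\bigr).
\]
So $\|z\|\le\|\Pi r\|$, and therefore $\|\Pi\tilde r\|\le2\|\Pi r\|$ and
$\|\tilde r\|\le2\|r\|$.

Let $\tilde y=\Pi\tilde r\in y+\cV$ and $f=P_{\cV}G^TG\tilde y$. We have
$I+E=\bar a\bar a^T+\Pi G^TG\Pi$ and $P(I+E)\tilde r=Pr$. Thus, for every $u\in\cU$,
\[
u^Tf=(\Pi u)^TG^TG\tilde y=u^Tr-(u^T\bar a)(\bar a^T\tilde r).
\]
This shows that $f\in\cH$, so part (b) applies and yields
\[
|w^TE\tilde r|\le\frac km|w^T\Pi\tilde r|+C\sqrt{\ell/m}\,\|w\|\|\Pi r\| .
\]
Finally, $w^T\Pi\tilde r=w^Tr-w^Tz-(w^T\bar a)(\bar a^T\tilde r)$. The term $w^Tz$ is
zero if $w\in\cU^\perp$, and equals $w^TE\tilde r$ if $w\in\cU$. Since $k/m\le1/2$, it
can be absorbed in the left side. This gives \eqref{eq:perturb}. \qed

\subsection{Proof of Lemma~\ref{lem:seq}}

Fix $b$, which we drop from the notation, and $R\in\{1,2,4,\dots,2^J\}$. Let $I_t$ be
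the indicator that $U_t\le R$ and $\max_{i<t}|\xi_i|\le R/32$. Both $I_t$ and $u_t$ are
determined before $g_t$ is drawn. By \eqref{eq:xi}, the martingale
$\sum_{i\le t}I_i(\xi_i-\xi_{i-1})$ has conditionally sub-Gaussian increments, with
variance parameters $4I_tu_t^2\|v_{t-1}\|^2/d$. When $I_t=1$ we have
$\|v_{t-1}\|^2\le2R$, and $\sum_tI_tu_t^2\le R$. So these parameters sum to at most
$8R^2/d$.

By the exponential maximal inequality, the martingale stays within $\pm R/32$ except
with probability $2\exp(-d/2^{14})\le2e^{-Q}$. In that case, induction on $t$ shows that
$I_t=1$ and $|\xi_t|\le R/32$ as long as $U_t\le R$.

Take a union bound over $b$ and $R$. Since $|u_t|\le2sL\sqrt n$, we have $U_n\le2^J$.
For each $t$, the smallest admissible $R\ge U_t$ is at most $\max(1,2U_t)$, and the
lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

We construct an online fit whose error is at most
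$F=C(t_0+\bar s\eta^{-2}\ell'^{\,2})$ with probability $1-C\delta$, using $O(Fp)$
memory. The theorem then follows from Lemma~\ref{lem:balance} and
Proposition~\ref{prop:reduce}, as in the proof of Theorem~\ref{thm:main}.

The fit takes one Hessian sketch step \citep{PW16} per block. Let
$d=\lceil C\bar s\ell'/\eta^2\rceil$ and $\lambda_k=20\eta^{-1}\sqrt{\ell'/t_k}$. Let
$G_0=I$, and for $k\ge1$ let $G_k$ be a fresh $d\times t_k$ matrix with independent
$N(0,1/d)$ entries. Put $b_{-1}=0$. At the end of a complete block $k$, let $b_k$ minimize
\begin{equation}\label{eq:ihs}
\frac{\|G_kX_{(k)}(b-b_{k-1})\|^2}{2t_k}
-\frac{(Y_{(k)}-X_{(k)}b_{k-1})^TX_{(k)}b}{t_k}+\lambda_k\|b\|_1 ,
\end{equation}
with $b_k=b_{k-1}$ if there is no minimizer. The coefficients of this program can be
accumulated during the block in $O((d+t_0)p)$ memory. Set $\hat Y_t=Y_t$ in block $0$,
and $\hat Y_t=x_t^Tb_{k-1}$ in block $k\ge1$.

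Let $\mathcal C=\{h:\|h_{S^c}\|_1\le(1+\eta/2)\|h_S\|_1\}$. Following \citet{vdGB}, for
$h\in\mathcal C$ and $\tau=\sgn(h_S)$ we have
\[
\sqrt{Ks}\,\|h\|_\Sigma\ge\tau^T\Sigma_{SS}^{-1}(\Sigma h)_S
\ge\|h_S\|_1-(1-\eta)\|h_{S^c}\|_1\ge\frac\eta2\|h_S\|_1 .
\]
Combining this with regularity, for $h\in\mathcal C$ and every complete block,
\begin{equation}\label{eq:cone}
\|h\|_1\le5\sqrt{\bar s}\,\|h\|_\Sigma,\qquad
\tfrac14\|h\|_\Sigma^2\le\|h\|_{(k)}^2\le2\|h\|_\Sigma^2 .
\end{equation}
Regularity also gives $\|e_j\|_{(k)}^2\le2$ for all $j$.

Theorem~1 of \citet{RWY} states that if a $d\times p$ matrix $Z$ has independent
$N(0,\Gamma)$ rows, then with probability at least $1-Ce^{-cd}$,
\[
\frac{\|Zh\|}{\sqrt d}\ge\frac14\|\Gamma^{1/2}h\|
-9\sqrt{\frac{\max_j\Gamma_{jj}\,\log p}{d}}\,\|h\|_1\qquad\text{for all }h.
\]
Apply it with $\Gamma=X_{(k)}^TX_{(k)}/t_k$, and use \eqref{eq:cone}. With probability at
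least $1-C\delta$,
\begin{equation}\label{eq:re}
\|G_kX_{(k)}h\|/\sqrt{t_k}\ge\|h\|_\Sigma/16
\qquad\text{for all $h\in\mathcal C$ and all complete blocks }k.
\end{equation}
For $k=0$ this follows directly from \eqref{eq:cone}.

Let $h_k=b_k-\beta^*$. In the variable $h=b-\beta^*$, the objective \eqref{eq:ihs} is, up
to a constant,
\[
\frac{\|G_kX_{(k)}h\|^2}{2t_k}-\zeta_k^Th+\lambda_k\|\beta^*+h\|_1,\qquad
\zeta_k=\frac{X_{(k)}^T\e_{(k)}+X_{(k)}^T(G_k^TG_k-I)X_{(k)}h_{k-1}}{t_k}.
\]
The matrix $G_k$ is independent of $h_{k-1}$. By the sub-Gaussian and $\chi^2$ tail bounds
and polarization, with probability at least $1-C\delta$ every complete block satisfies
\begin{equation}\label{eq:zeta}
\|\zeta_k\|_\infty\le2\sqrt{\ell'/t_k}+C\sqrt{\ell'/d}\,\|h_{k-1}\|_{(k)},
\end{equation}
where the last term is absent for $k=0$.

Suppose that $\|\zeta_k\|_\infty\le\eta\lambda_k/5$. Then the objective is coercive, so a
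minimizer exists. Comparing it with $h=0$ gives
\[
\frac{\|G_kX_{(k)}h_k\|^2}{2t_k}
\le\lambda_k\Bigl\{(1+\eta/5)\|(h_k)_S\|_1-(1-\eta/5)\|(h_k)_{S^c}\|_1\Bigr\}.
\]
Hence $h_k\in\mathcal C$, and \eqref{eq:cone} and \eqref{eq:re} give
$\|h_k\|_\Sigma\le C_1\sqrt{\bar s}\,\lambda_k$, where $C_1$ does not depend on the
constant in $d$.

The supposition holds for every complete block, by induction. Indeed, the first term of
\eqref{eq:zeta} equals $\eta\lambda_k/10$. The bound on $h_{k-1}$ and \eqref{eq:cone} make
the second at most $2CC_1\sqrt{\bar s\ell'/d}\,\lambda_k\le\eta\lambda_k/10$.

The error in block $k\ge1$ is at most $2t_k\|h_{k-1}\|_\Sigma^2\le C\bar s\ell'/\eta^2$.
For a complete block this uses \eqref{eq:cone}, and for an incomplete last block it uses
$n\le2t_k$. The error in block $0$ is $\|\e_{(0)}\|^2$, which is at most $2t_0+4\ell'$
with probability at least $1-\delta$. Summing over the at most $1+\log_2n$ blocks gives the
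claimed error. \qed

\subsection{Proof of Proposition~\ref{prop:random}}

We use the chaining argument of \citet{RV}. Let
\[
\mathcal T=\Bigl\{h:\ \tfrac12\|h\|_\Sigma^2+\frac{\|h\|_1^2}{100\bar s}\le1\Bigr\},\qquad
D_k=\sup_{h\in\mathcal T}\Bigl|\|h\|_{(k)}^2-\|h\|_\Sigma^2\Bigr| .
\]
By homogeneity, the order is regular if $D_k\le1$ for all complete blocks. Fix one, and put
$t=t_k$. The variable $D_k$ is a convex function of the sum of the matrices $x_ix_i^T$ in the
block. By Hoeffding's comparison theorem, in the form given by \citet{GN}, its expectation
can only increase if the rows are sampled with replacement. We assume that they are.

Given the sample, and independent signs $\varsigma_i$, the process
$\sum_i\varsigma_i(x_i^Th)^2$ on $\mathcal T$ is sub-Gaussian for the metric
$2R\max_i|x_i^T(h-h')|$, where $R^2=t(2+D_k)$. Put $M=10B\sqrt{\bar s}$. For $0<u\le1$, the
logarithm of the covering number of $\mathcal T$ at radius $uM$, in the seminorm
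$\max_i|x_i^Th|$, is at most
\[
C\min\bigl\{u^{-2}\log(2p)\log(2t),\ t\log(3/u)\bigr\}.
\]
The first bound is Maurey's estimate for the $\ell_1$ ball. The second comes from covering a
cube in $\R^t$. Splitting Dudley's integral at $u=1/t$ bounds the expected supremum of the
process by $CRM\log^2(np)$. By symmetrization and Jensen's inequality,
\[
\E D_k\le q_k\sqrt{2+\E D_k},\qquad q_k=CB\log^2(np)\sqrt{\bar s/t_k}.
\]
We may assume $q_0\le1$, since otherwise there is nothing to prove. Then $\E D_k\le2q_k$.
Apply Markov's inequality and sum the geometric series over $k$. \qed

\section{Discussion}\label{sec:discuss}

One row that depends on the response brings the detectable signal down from
$\sigma\sqrt{\log p/m}$ to $\sigma\sqrt{\log p/n}$, with no further pass over the data and
no change to the estimator.

The main limitation is computational. We have not obtained polynomial time for arbitrary
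orders. Our route passes through sparse prediction at the fast rate for an arbitrary design,
for which no polynomial-time method is known. Whether one-pass compression is equally hard is
open. We also do not know whether the dependence on $n$ and $L$ in \eqref{eq:m} can be
removed, or whether memory of order $sp$ is necessary for procedures that output only the
support.

Finally, \citet{ZLW} were motivated in part by privacy, and they studied the information
revealed by a projection that is independent of the data. Theorem~\ref{thm:gauss} concerns
exactly that projection. The anchored projection lies outside their analysis, and we make no
privacy claim for it. It would be useful to know how much noise can be added to the anchor row
before the gain in signal strength is lost.

\end{document}
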